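# A Cube-Root Law for Ellipsoidal Bounds on Triangular Uncertain Linear Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how conservative the semidefinite ellipsoidal bound of Calafiore and El Ghaoui can be on triangular uncertain linear equations, the kind produced by multi-step set-valued prediction. The model uncertainty consists of $\ell$ real, non-repeated blocks, connected without feedback in $N$ stages. We compare the bound computed for blocks of norm at most $\gamma\le 1/6$ with the best ellipsoid for blocks of norm at most one, leaving additive noise unscaled. Up to absolute constant factors, the worst ratio of their sizes is $\exp\Theta(\min\{\ell\gamma^3,N\gamma^2\})$, uniformly over all dimensions. Inflating the model uncertainty by a factor of order $\min\{\ell^{1/3},N^{1/2}\}$ is therefore sufficient, and in the worst case necessary, to account for the computed ellipsoid up to a constant. We deduce a dimension-free comparison, of optimal order, between quadratic stability and the joint spectral radius. We also show that a measurement update can require an inflation of order $\ell$.

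**Keywords:** Uncertain linear equations, set-valued prediction, semidefinite relaxation, quadratic stability.

## 1 Introduction

This paper studies the accuracy of semidefinite relaxations for uncertain linear equations (ULE) in which the uncertain blocks act one after another, and applies the results to set-valued prediction.

Calafiore and El Ghaoui [5] enclose the solution set of a ULE in an ellipsoid by means of the $\mathcal S$-procedure. They treat the prediction and update steps of a set-valued filter as two instances of this construction; see [7, 9] for related algorithms. For prediction with an exactly known model, they observe that the ellipsoid is optimal within a factor $\sqrt{\pi/2}$, a bound of the type introduced by Nesterov [12]. They leave open its sharpness under general model uncertainty.

The available guarantees fall into two groups. When the data depend affinely on the uncertainty, the matrix cube theorems [1, 2] give constant factors for blocks of the type considered here, and [8] extends this approach to other norms. These results cover one prediction step, but not the products of uncertain matrices that arise over several steps. When feedback among the blocks is allowed, no constant factor exists for the standard tests. Rump showed that the loss for real parameters can be linear in the dimension [14, 15], and Treil showed that it is unbounded for complex ones [16]. For long products of general $n\times n$ matrices, the best ellipsoidal norm estimates the growth rate within a factor $\sqrt n$ per step [3].

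Prediction lies between these two groups. It contains products of any length, but no block influences its own input. We ask whether this structure, which the reduction in [5] does not exploit, makes the relaxation more accurate. As in [1], we measure accuracy by how much the uncertainty must be enlarged before the true solution set becomes comparable to the computed one.

For non-repeated real blocks, the answer is the cube root of the number of blocks or the square root of the number of stages, whichever is smaller (Theorem 2.1). To our knowledge, no guarantee sublinear in the number of blocks was available for this class. The $\sqrt{\pi/2}$ bound is recovered in the limit $\ell\gamma^3\to0$.

The exponent three has the same origin as in the maximum overhang theorem of Paterson, Peres, Thorup, Winkler and Zwick [13]. They bound the effect of local moves on a mass distribution on the line by comparing its second moment with its spread. Our key lemma adapts that two-potential idea to seminorms in any dimension. A threshold with exponent $1/3$ also occurs in the coin problem for branching programs [4]. Our bound in terms of stages combines two classical tools: decoupling [6] and Krivine's lattice form of Grothendieck's inequality [11, Theorem 1.f.14].

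Section 2 states and proves the main theorem. Section 3 treats prediction, quadratic stability and measurement updates, and Section 4 concludes. Four auxiliary lemmas are proved in the Appendix.

### 1.1 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A subscript on a partitioned vector or matrix selects a block of rows. Data are real unless stated otherwise.

**Ellipsoids.** For $P\succ0$, let $\mathcal E(P,\hat x)=\{x:(x-\hat x)^\top P^{-1}(x-\hat x)\le1\}$. The size of this ellipsoid is $\sqrt{\operatorname{trace}P}$.

**Gaussian vectors.** The letter $g$ denotes a standard Gaussian vector. For any matrix $V$,
$$\sqrt{2/\pi}\,\|V\|_F\le \mathbb E\|Vg\|\le\|V\|_F,\qquad \mathbb E\|Vg\|^4\le3\|V\|_F^4. \tag{1.1}$$

**Uncertainty description.** Throughout, $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_\ell)$ has independent full real blocks of arbitrary sizes. This includes non-repeated scalars.

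## 2 Triangular Uncertain Linear Equations

In slack variables, the ULE of [5] reads
$$Ax+Lp=y,\qquad q=R_Ax+Hp-R_y,\qquad p=\Delta q.$$
Assume that $A$ is square and nonsingular, and eliminate $x$. A block whose input is then constant produces an arbitrary vector in a fixed ball. We call such blocks *additive* and normalize their outputs as $w_j$. Keeping the names $p,q,\Delta$ for the remaining *model* blocks, we obtain
$$x=\bar x+Dw+Cp,\qquad q=b+Bw+Mp,\qquad p_i=\Delta_iq_i\quad(i=1,\dots,\ell). \tag{2.1}$$
The solution set $\mathcal X(\gamma)$ at *level* $\gamma$ consists of all $x$ obtained with $\|w_j\|\le1$ and $\|\Delta_i\|\le\gamma$. The number of additive blocks is arbitrary.

The system is *triangular of depth $N$* if the model blocks can be divided into $N$ consecutive *stages* so that $M_{ij}=0$ unless block $j$ lies in an earlier stage than block $i$.

We say that $\mathcal E(P,\hat x)$ is *certified at level $\gamma$* if there are $\mu_j,\lambda_i\ge0$ such that
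$$(x-\hat x)^\top P^{-1}(x-\hat x)+\sum_j\mu_j(1-\|w_j\|^2)+\sum_i\lambda_i(\gamma^2\|q_i\|^2-\|p_i\|^2)\le1 \tag{2.2}$$
for all $w,p$, where $x$ and $q$ are given by the first two equations in (2.1). By a Schur complement, this is the linear matrix inequality of [5, Theorem 2.1] for the present structure. It implies $\mathcal X(\gamma)\subseteq\mathcal E(P,\hat x)$.

The analysis rests on the following lemma. It says that of the order of $\gamma^{-3}$ modifications, each confined to a wedge of opening $\gamma$, are needed to double the Gaussian mean of a seminorm.

**Lemma 2.1.** *Let $0<\gamma\le1/6$, and let $\psi_0,\dots,\psi_k$ be seminorms on $\mathbb R^d$. Suppose that for $t=1,\dots,k$ there are matrices with $\|U_t\|_F\le\gamma\|V_t\|_F$ such that*
$$\psi_t(v)\le\psi_{t-1}(v)\quad\text{whenever}\quad\|U_tv\|\le\|V_tv\|.$$
*Then*
$$\big(1-5\sqrt{k\gamma^3}\big)\,\mathbb E\psi_k(g)\le\mathbb E\psi_0(g). \tag{2.3}$$
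*Moreover, $\mathbb E\psi_k(g)\le2e^{104k\gamma^3}\,\mathbb E\psi_0(g)$.* ⋆

**Proof.** Put $\phi_t=\max\{\psi_0,\dots,\psi_t\}$, $u_t=\phi_t-\phi_{t-1}$ and $a=\mathbb E\phi_k$. Each $\phi_t$ is a seminorm. Each $u_t$ is nonnegative, Lipschitz, and zero outside the wedge $\Omega_t=\{v:\|U_tv\|>\|V_tv\|\}$.

1\. *The increments have bounded total energy.* Let $J(\phi)=\mathbb E\phi^2-\mathbb E\|\nabla\phi\|^2$. Expanding $J(\phi_t-u_t)$ and using Lemma A.2 gives
$$
\begin{aligned}
J(\phi_t)-J(\phi_{t-1})&=2\,\mathbb E[\phi_tu_t-\nabla\phi_t^\top\nabla u_t]+\mathbb E\|\nabla u_t\|^2-\mathbb Eu_t^2\\
&\ge\mathbb E\|\nabla u_t\|^2-\mathbb Eu_t^2 .
\end{aligned}
$$
The same lemma gives $J(\phi_0)\ge0$, $J(\phi_k)\le a^2$ and $\mathbb E\phi_k^2\le2a^2$. Since $\sum_tu_t^2\le\phi_k^2$, summation yields
$$\sum_t\mathbb Eu_t^2\le2a^2,\qquad\sum_t\mathbb E\|\nabla u_t\|^2\le3a^2. \tag{2.4}$$

2\. *An increment has small mean relative to its energy.* Fix $t$ and drop the index. If $V=0$, then $u=0$. Otherwise scale $U,V$ so that $\|V\|_F=1$. Gaussian integration by parts, with the vector field $V^\top Vg$ of divergence one, gives
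$$\mathbb Eu=\mathbb E\big[u\|Vg\|^2\big]-\mathbb E\big[\nabla u^\top V^\top Vg\big].$$
Both $u$ and $\nabla u$ vanish almost everywhere outside $\Omega$. On $\Omega$ we have $\|V^\top Vg\|\le\|Vg\|\le\|Ug\|$. Cauchy–Schwarz, (1.1) and Lemma A.3 therefore give
$$\mathbb Eu\le\sqrt3\,\gamma^2(\mathbb Eu^2)^{1/2}+\big(2\sqrt{2\pi}\,\gamma^3\big)^{1/2}(\mathbb E\|\nabla u\|^2)^{1/2}. \tag{2.5}$$

3\. Sum (2.5) over $t$, and apply Cauchy–Schwarz and (2.4):
$$a-\mathbb E\psi_0\le a\sqrt{k\gamma^3}\Big(\sqrt{6\gamma}+(6\sqrt{2\pi})^{1/2}\Big)\le5a\sqrt{k\gamma^3}.$$
Since $\mathbb E\psi_k\le a$, this proves (2.3).

In particular, the mean at most doubles over $\lfloor1/(100\gamma^3)\rfloor\ge1/(150\gamma^3)$ consecutive steps. The whole sequence splits into at most $1+150k\gamma^3$ such runs, and $150\log2<104$. □

Up to constants, $\mathbb E\phi$ and $J(\phi)$ are the first two intrinsic volumes of the convex body with support function $\phi$. They play the roles of the second moment and the spread in [13].

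Define $\kappa(\ell,N,\gamma)$ as the infimum of the numbers $\kappa$ with the following property. For every triangular system with at most $\ell$ model blocks and depth at most $N$, and every $P\succ0$,
$$\mathcal X(1)\subseteq\mathcal E(P,\bar x)\quad\Longrightarrow\quad\mathcal E(\kappa^2P,\bar x)\text{ is certified at level }\gamma.$$

**Theorem 2.1.** *Let $\ell\ge0$, $N\ge1$, $0<\gamma\le1/6$ and $s=\min\{\ell\gamma^3,N\gamma^2\}$. Then*
$$\tfrac12e^{s/30}\le\kappa(\ell,N,\gamma)\le4e^{104s}. \tag{2.6}$$
*If also $25\ell\gamma^3<1$, then*
$$\kappa(\ell,N,\gamma)\le\frac{\sqrt{\pi/2}}{1-5\sqrt{\ell\gamma^3}}. \tag{2.7}$$
*The lower bound holds already for scalar blocks and scalar $x$, even if the certified ellipsoid may have any center.* ⋆

**Remark 2.1 (Centers).** Since $\bar x\in\mathcal X(1)$, the inclusion $\mathcal X(1)\subseteq\mathcal E(P,\hat x)$ implies $\mathcal X(1)\subseteq\mathcal E(4P,\bar x)$. Comparing with ellipsoids of arbitrary center thus costs at most a factor two. It costs nothing when $\mathcal X(1)$ is symmetric about $\bar x$. ◀

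**Remark 2.2 (Inflation).** By (2.6), $\kappa$ stays bounded exactly when $1/\gamma$ is at least of order $\min\{\ell^{1/3},N^{1/2}\}$. The upper bounds compare two different levels. The lower bound also applies at a common level, because $\mathcal X(\gamma)\subseteq\mathcal X(1)$. ◀

The proof occupies Sections 2.1–2.3. For the upper bounds we begin with a normalization.

Replace $b$ by $bw_0$, where $w_0\in[-1,1]$ is a new additive block. For fixed $\Delta$, the vector $x-\bar x$ is linear in $(w_0,w)$. The inclusion $\mathcal X(1)\subseteq\mathcal E(P,\bar x)$ therefore persists, by symmetry and convexity. A certificate for the new system gives one for the old by setting $w_0=1$. After an affine change of the variable $x$, we may thus assume
$$\bar x=0,\qquad b=0,\qquad P=I,\qquad\|x\|\le1\ \text{ on }\mathcal X(1). \tag{2.8}$$

A *relaxed solution* consists of matrices $\mathbf w,\mathbf p,\mathbf q,\mathbf x$, with a common number of columns, such that
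$$\mathbf x=D\mathbf w+C\mathbf p,\quad\mathbf q=B\mathbf w+M\mathbf p,\quad\|\mathbf w_j\|_F\le1,\quad\|\mathbf p_i\|_F\le\gamma\|\mathbf q_i\|_F. \tag{2.9}$$
By Lemma A.1, it suffices to bound $\|\mathbf x\|_F$ over all relaxed solutions.

### 2.1 Bound in terms of the number of blocks

Let $v_t=(w,p_1,\dots,p_t)$. Triangularity gives $q_t=R_tv_{t-1}$ for some matrix $R_t$. Let $\mathcal V_t$ be the set of values of $v_t$ at level one. It is compact and symmetric, so its support function $h_t$ is a seminorm. We have $h_0(c)=\sum_j\|c_j\|$ and
$$h_t(c,\alpha)=\max_{v\in\mathcal V_{t-1}}\big(c^\top v+\|\alpha\|\,\|R_tv\|\big)\ge h_{t-1}(c+R_t^\top\beta)\quad\text{if }\|\beta\|\le\|\alpha\|. \tag{2.10}$$

Take a relaxed solution with $\mathbf x\ne0$, and define $\mathbf v_t$ in the same way as $v_t$. We construct adjoint matrices backwards, starting from
$$\mathbf c_\ell=[D\ \ C]^\top\mathbf x/\|\mathbf x\|_F.$$
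Split the rows of $\mathbf c_t$ as $(\mathbf c_t',V_t)$, where $V_t$ corresponds to $p_t$, and set
$$U_t=\gamma\|V_t\|_F\,\frac{\mathbf q_t}{\|\mathbf q_t\|_F},\qquad\mathbf c_{t-1}=\mathbf c_t'+R_t^\top U_t,$$
with $U_t=0$ if $\mathbf q_t=0$. Then $\|U_t\|_F\le\gamma\|V_t\|_F$ and $\langle V_t,\mathbf p_t\rangle\le\langle U_t,\mathbf q_t\rangle$. Hence $\langle\mathbf c_t,\mathbf v_t\rangle\le\langle\mathbf c_{t-1},\mathbf v_{t-1}\rangle$, and by (1.1),
$$\|\mathbf x\|_F=\langle\mathbf c_\ell,\mathbf v_\ell\rangle\le\langle\mathbf c_0,\mathbf w\rangle\le\sum_j\|(\mathbf c_0)_j\|_F\le\sqrt{\pi/2}\ \mathbb Eh_0(\mathbf c_0g).$$
At the other end, (2.8) gives
$$\mathbb Eh_\ell(\mathbf c_\ell g)\le\mathbb E\|\mathbf xg\|/\|\mathbf x\|_F\le1.$$
By (2.10), $h_{t-1}(\mathbf c_{t-1}g)\le h_t(\mathbf c_tg)$ whenever $\|U_tg\|\le\|V_tg\|$. Lemma 2.1 therefore applies to the seminorms $g\mapsto h_t(\mathbf c_tg)$, taken in the order $t=\ell,\dots,0$. It gives (2.7), and also
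$$\|\mathbf x\|_F\le\sqrt{2\pi}\,e^{104\ell\gamma^3}. \tag{2.11}$$

### 2.2 Bound in terms of the depth

Let $n_0=\lfloor1/(36\gamma^2)\rfloor\ge1$. Divide the stages into $G\le1+72N\gamma^2$ *windows*, each containing at most $n_0$ consecutive stages. Let $\Pi_\omega$ be the coordinate projection onto the blocks of $q$ in window $\omega$.

Given a relaxed solution, define maps on matrices by
$$\mathcal U_i(\mathbf y)=\frac{\langle\mathbf q_i,\mathbf y\rangle}{\gamma\|\mathbf q_i\|_F^2}\,\mathbf p_i,$$
with $\mathcal U_i=0$ if $\mathbf q_i=0$. These are linear contractions for the Frobenius norm. If $\mathcal U$ applies them blockwise, then $\mathbf p=\gamma\,\mathcal U(B\mathbf w+M\mathbf p)$. Iterating this identity and using triangularity gives the finite expansion
$$\mathbf x=D\mathbf w+\sum_{k\ge1}\gamma^k\sum_{\omega_1\le\dots\le\omega_k}C\,\mathcal U\Pi_{\omega_k}M\cdots M\,\mathcal U\Pi_{\omega_1}B\mathbf w. \tag{2.12}$$

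Fix a sequence $\omega_1\le\dots\le\omega_k$, and let $k_\omega$ be the number of occurrences of $\omega$. We claim that for arbitrary structured contractions $\Delta^1,\dots,\Delta^k$ and all admissible $w$,
$$\xi=C\Delta^k\Pi_{\omega_k}M\cdots M\Delta^1\Pi_{\omega_1}Bw\quad\text{satisfies}\quad\|\xi\|\le(en_0)^{k/2}. \tag{2.13}$$

To prove this, we build one random admissible $\Delta$. For each stage $t$ in a window $\omega$ with $k_\omega>0$, draw a uniform sign $\epsilon_t$ and a uniform label $I_t\in\{j:\omega_j=\omega\}$, all independently. On stage $t$, let $\Delta$ agree with $\epsilon_t\Delta^{I_t}$. On the remaining stages set $\Delta=0$. Define
$$Z=\sum_{t_1<\dots<t_k}\ \prod_{j=1}^kk_{\omega_j}\,\epsilon_{t_j}\mathbf 1\{I_{t_j}=j\},$$
where $t_j$ ranges over the stages of window $\omega_j$.

The solution $x(\Delta)$ is affine in each stage. For $t_1<\dots<t_k$, the coefficient of $\epsilon_{t_1}\cdots\epsilon_{t_k}$ is the term that passes through exactly those stages, and it depends only on their labels. Orthogonality of products of signs therefore gives
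$$\mathbb E[Z\,x(\Delta)]=\xi,\qquad\mathbb EZ^2\le\prod_{\omega:\,k_\omega>0}\binom{n_0}{k_\omega}k_\omega^{k_\omega}\le(en_0)^k.$$
Since $\|x(\Delta)\|\le1$, the claim follows.

Let $K_G<1.783$ be the real Grothendieck constant [10]. By (2.13) and Lemma A.4, the corresponding term of (2.12) has Frobenius norm at most
$$K_G\big(K_G\gamma\sqrt{en_0}\big)^k\le K_G2^{-k}.$$
The same lemma bounds $\|D\mathbf w\|_F$ by $K_G$. A nondecreasing sequence is determined by its counts $k_1,\dots,k_G$, so
$$\|\mathbf x\|_F\le K_G\sum_{k_1,\dots,k_G\ge0}2^{-k_1-\dots-k_G}=K_G2^G\le3.6\,e^{50N\gamma^2}. \tag{2.14}$$
Together, (2.11) and (2.14) prove the upper bound in (2.6).

### 2.3 A worst-case example

Let $n=\lceil2\pi/\gamma\rceil$. On $\mathbb R^{n+1}$, with basis $e_0,\dots,e_n$, define
$$\mathcal A(\delta)e_j=e_{j-1}\quad(j\ge1),\qquad\mathcal A(\delta)e_0=\tfrac{1+\delta}2e_{n-1}+\tfrac{1-\delta}2e_n. \tag{2.15}$$
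This matrix is column stochastic for real $|\delta|\le1$. It equals $\mathcal A(0)+\delta\,le_0^\top$ with $l=(e_{n-1}-e_n)/2$, and
$$e_0^\top\mathcal A(0)^jl=0\qquad(0\le j\le n-2). \tag{2.16}$$

A small complex gain makes it unstable. Put
$$\theta=\frac{\pi}{n+1/2},\qquad\zeta=\frac{\theta^3}{2\pi}+\mathrm i\theta,\qquad z=e^{2\zeta},\qquad c=(1,z^{-1},\dots,z^{-n})^\top.$$
Then $0.48\gamma\le\theta\le\gamma/2$ and $(2n+1)\zeta=\theta^2+2\pi\mathrm i$. By (2.15), $c^\top\mathcal A(\delta_*)=zc^\top$ for
$$\delta_*=\frac{2z^{n+1}-z-1}{z-1}=\frac{e^{\theta^2}-\cosh\zeta}{\sinh\zeta}.$$
Since $\theta\le1/12$, we have $e^{\theta^2}-1\le1.01\theta^2$, $|\cosh\zeta-1|\le0.51\theta^2$ and $|\sinh\zeta|\ge\sin\theta\ge0.99\theta$. Consequently,
$$|\delta_*|\le2\theta\le\gamma,\qquad|z|=e^{\theta^3/\pi}\ge e^{\gamma^3/30}. \tag{2.17}$$

Now run $\xi_{t+1}=\mathcal A(\delta_t)\xi_t$ from $\xi_0=we_0$, $|w|\le1$, for $k=\min\{\ell,nN\}$ steps. There are $k\le\ell$ scalar model blocks. By (2.16), any $n$ consecutive ones can form a stage, so the depth is at most $N$.

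Take as output either $x=(\operatorname{Re}c)^\top\xi_k$ or $x=(\operatorname{Im}c)^\top\xi_k$. In both cases $\mathcal X(1)\subseteq[-1,1]$, because $\|\xi_k\|_1\le1$ and $|c_j|\le1$. The complex trajectory with $w=1$ and $\delta_t=\delta_*$ has $c^\top\xi_k=z^k$. We choose an output for which this trajectory gives $|x|\ge|z|^k/2$.

Suppose that $\mathcal E(P,\hat x)$ is certified. The constant term of (2.2) gives $\mu\le1$, and its quadratic part gives
$$|x|^2/P+\sum_t\lambda_t(\gamma^2|q_t|^2-|p_t|^2)\le\mu|w|^2.$$
This inequality extends to complex vectors by adding its instances for the real and imaginary parts. Evaluating it on the complex trajectory gives
$$\sqrt P\ge\tfrac12|z|^k\ge\tfrac12e^{k\gamma^3/30}\ge\tfrac12e^{s/30}.$$
This completes the proof of Theorem 2.1. □

## 3 Set-valued prediction and filtering

### 3.1 Prediction step

Consider the system
$$x_{k+1}=(\mathcal A_k+L_k\Delta^{(k)}R_k)x_k+(\mathcal B_k+L_k\Delta^{(k)}S_k)u_k, \tag{3.1}$$
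where $x_0$ lies in a given ellipsoid and $\|u_k\|\le1$. Each $\Delta^{(k)}$ has $m$ independent blocks, chosen afresh at every step. This is the prediction model of [5, Section 3.1] with $\tilde H=0$ and non-repeated blocks.

The equations for $x_N$ form one ULE. Its additive blocks are the initial state and the inputs, and it has $mN$ model blocks and depth $N$. Let $f_{\rm sdp}(\gamma)$ be the infimal size of an ellipsoid certified for this ULE at level $\gamma$. Let $f_{\rm opt}(1)$ be the infimal size of an ellipsoid containing all reachable $x_N$ at level one. Theorem 2.1 and Remark 2.1 give the following.

**Corollary 3.1.** *For $0<\gamma\le1/6$,*
$$f_{\rm sdp}(\gamma)\le8\exp\big(104N\min\{m\gamma^3,\gamma^2\}\big)\,f_{\rm opt}(1).$$
*If the initial ellipsoid is centered at the origin and $25mN\gamma^3<1$, the factor can be replaced by $\sqrt{\pi/2}\,/(1-5\sqrt{mN\gamma^3})$.* ⋆

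For $m=0$, this is the trace bound of [5, Remark 3.1]. The next result shows that the cubic loss affects every method that propagates a single ellipsoid, however the ellipsoids are chosen.

**Proposition 3.1.** *Let $0<\gamma\le1/6$, and construct the example of Section 2.3 with $\gamma/2$ in place of $\gamma$. Let $\mathcal E_0,\mathcal E_1,\dots$ be ellipsoids, possibly flat, such that $\pm e_0\in\mathcal E_0$ and $\mathcal A(\delta)\mathcal E_k\subseteq\mathcal E_{k+1}$ for all real $|\delta|\le\gamma$. Then one of the functionals $\operatorname{Re}c$, $\operatorname{Im}c$ maps $\mathcal E_k$ onto an interval of half-length at least $e^{k\gamma^3/240}/\sqrt2$. Both functionals map the states reachable from $\pm e_0$ at level one into $[-1,1]$.* ⋆

**Proof.** The last assertion was shown in Section 2.3. Write $\mathcal E_k=\{\hat x_k+E_kv:\|v\|\le1\}$. For a vector $y$, put
$$a=E_k^\top\mathcal A(0)^\top y,\qquad r=E_k^\top e_0,\qquad\beta=l^\top y.$$
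For real $y$, comparing widths at $\delta=\pm\gamma$ gives
$$\|E_{k+1}^\top y\|^2\ge\|a\|^2+2\gamma|r^\top a||\beta|+\gamma^2\|r\|^2|\beta|^2.$$
Apply this to $y=\operatorname{Re}(e^{\mathrm i\varphi}c)$ and average over $\varphi$. The mean of $\cos^2\varphi$ is $1/2$, and the mean of $|\cos(\varphi+\varphi_1)\cos(\varphi+\varphi_2)|$ is at least $1/\pi$. The inequality therefore holds for the complex vector $y=c$, with $2\gamma$ replaced by $4\gamma/\pi$. Since $|\delta_*|\le\gamma/2$, we obtain
$$\|E_{k+1}^\top c\|\ge\|a+\delta_*\beta r\|=|z|\,\|E_k^\top c\|.$$
Finally, $\|E_0^\top c\|\ge1$ and $|z|\ge e^{\gamma^3/240}$. □

### 3.2 Growth rates and quadratic stability

Consider the family $\mathcal A+L\Delta R$ with $m$ independent blocks. Let $\rho$ be its joint spectral radius at level one, that is, the largest exponential growth rate of its products. Let $\hat\rho(\gamma)$ be the infimum of the numbers $r>0$ for which some positive definite quadratic form $W$ and multipliers $\lambda_i\ge0$ satisfy
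$$W(\mathcal Ax+Lp)+\sum_i\lambda_i(\gamma^2\|R_ix\|^2-\|p_i\|^2)\le r^2W(x)\quad\text{for all }x,p. \tag{3.2}$$
The condition $\hat\rho(\gamma)<1$ is the scaled small-gain test for quadratic stability.

**Corollary 3.2.** *Let $m\ge1$, $0<\gamma\le1/6$ and $\eta=\min\{m\gamma^3,\gamma^2\}$. In every dimension,*
$$\hat\rho(\gamma)\le e^{104\eta}\rho.$$
*There is a family with at most $m$ scalar blocks for which $\rho=1$ and $\hat\rho(\gamma)\ge e^{\eta/30}$.* ⋆

**Proof.** Fix $r>e^{104\eta}\rho$. For large $N$, all products of length $N$ at level one have norm less than $r^Ne^{-104N\eta}/4$. Apply (2.11), (2.14) and Lemma A.1 to the $N$-step system with $w=x_0$. They give multipliers for which
$$\|x_N\|^2-r^{2N}\|x_0\|^2+\sum_{k=0}^{N-1}\Lambda_k(x_k,p_k)$$
is negative definite in $(x_0,p_0,\dots,p_{N-1})$. Here $x_{k+1}=\mathcal Ax_k+Lp_k$, and each $\Lambda_k$ has the form of the sum in (3.2).

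Let $W_k(x)$ be the maximum of $\|x_N\|^2+\sum_{t\ge k}\Lambda_t$ over $p_k,\dots,p_{N-1}$, starting from $x_k=x$. By negative definiteness, $W_k$ is a finite quadratic form. Taking $p=0$ shows that it is nonnegative. Moreover,
$$W_N=\|\cdot\|^2,\qquad W_0\le r^{2N}W_N,\qquad W_{k+1}(\mathcal Ax+Lp)+\Lambda_k(x,p)\le W_k(x).$$
Multiply the last inequality by $r^{2k}$ and sum over $k$. This gives (3.2) with $W=\sum_{k=0}^{N-1}r^{2k}W_{k+1}$, which is positive definite.

For the lower bound, multiply $m'=\min\{m,n\}$ matrices (2.15) with independent gains. By (2.16), the product is affine in the gains, with rank-one coefficients. It is stochastic at level one, so $\rho=1$. Inequality (3.2) extends to complex vectors. Setting all gains to $\delta_*$ and evaluating it at an eigenvector gives $r\ge|z|^{m'}\ge e^{\eta/30}$. □

For example, suppose a system with a single uncertain block has $\rho\le e^{-\varepsilon}$. Then it passes the small-gain test at every level $\gamma<\min\{1/6,(\varepsilon/104)^{1/3}\}$, whatever its order.

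### 3.3 Measurement update step

A measurement update produces an overdetermined ULE, and the cube-root law fails for it. Let the prior set be the unit disc in $\mathbb R^2$. For $\ell\ge2$, let $a_j$ be the unit vector at angle $\pi j/\ell$, and let $a_j^\perp$ be its rotation by a right angle. Fix $\gamma>\tan(\pi/2\ell)$, and suppose that the measurements are
$$0=(\gamma a_j+\delta_ja_j^\perp)^\top x,\qquad j=1,\dots,\ell.$$

At level one, consistency requires $\gamma|a_j^\top x|\le|(a_j^\perp)^\top x|$ for all $j$. Every nonzero $x$ is within angle $\pi/2\ell$ of some $\pm a_j$, and violates that constraint. The exact updated set is therefore $\{0\}$.

At level $\gamma$, the certificate has the form (2.2) with $w=x$, $q_j=(a_j^\perp)^\top x$ and $p_j=-\gamma a_j^\top x$. Each term $\gamma^2q_j^2-p_j^2$ has mean zero on the unit circle. Averaging the certificate over the circle gives $\operatorname{trace}P^{-1}\le2$, and hence $\operatorname{trace}P\ge2$.

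Thus no certified ellipsoid is smaller than the prior disc. Any guarantee for the update step needs an inflation of order at least $\ell$, as in Rump's results for general interval matrices [14].

## 4 Conclusions

For triangular equations with non-repeated real blocks, the conservatism of the semidefinite ellipsoid is governed by $\min\{\ell\gamma^3,N\gamma^2\}$, in every dimension. Prediction and measurement update can be written in the same ULE format, but they have different worst-case behavior.

The constants in the exponents of (2.6) have not been optimized and do not match. The upper bounds concern the program for the whole horizon, and do not cover the rule that minimizes the trace one step at a time. They also do not cover repeated scalar parameters, such as those in the Toeplitz example of [5].

## Appendix

## A Technical lemmas

**Lemma A.1 (Duality).** *Let (2.1) be triangular, with $\bar x=0$ and $b=0$. Let $\sigma$ be the supremum of $\|\mathbf x\|_F$ over (2.9). For every $\kappa>\sigma$ there are $\mu_j,\lambda_i\ge0$ with $\sum_j\mu_j\le\kappa^2$ such that*
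$$F(w,p)=\|x\|^2-\sum_j\mu_j\|w_j\|^2+\sum_i\lambda_i(\gamma^2\|q_i\|^2-\|p_i\|^2)$$
*is negative definite. In particular, $\mathcal E(\kappa^2I,0)$ is certified at level $\gamma$.*

**Proof.** Consider the semidefinite program that minimizes $\sum_j\mu_j$ subject to $F\preceq0$ and $\mu,\lambda\ge0$.

It is strictly feasible. On the subspace $w=p_1=\dots=p_{i-1}=0$, the terms of index less than $i$ vanish, and the $i$th term is $-\lambda_i\|p_i\|^2$. Choosing $\lambda_\ell,\dots,\lambda_1$ successively large makes $F$ negative definite on each of these subspaces in turn. Large $\mu_j$ then make it negative definite on the whole space.

Factor the dual matrix variable as the Gram matrix of the rows of $(\mathbf w,\mathbf p)$. The dual program then maximizes $\|\mathbf x\|_F^2$ subject to (2.9). By strong duality [17], the optimal value is $\sigma^2$, and strictly feasible points approach it. Dividing $F+\sum_j\mu_j\le\kappa^2$ by $\kappa^2$ gives (2.2). □

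**Lemma A.2 (Gaussian seminorms).** *Let $\phi$ be a seminorm, and let $u\ge0$ be Lipschitz. Then*
$$\mathbb E[\nabla\phi^\top\nabla u]\le\mathbb E[\phi u],\qquad0\le J(\phi)\le(\mathbb E\phi)^2,\qquad\mathbb E\phi^2\le2(\mathbb E\phi)^2.$$

**Proof.** Let $\phi_\varepsilon$ be a mollification of $\phi$, which is smooth and convex. Integration by parts gives
$$\mathbb E[\nabla\phi_\varepsilon^\top\nabla u]=\mathbb E\big[u\,(g^\top\nabla\phi_\varepsilon-\operatorname{trace}\nabla^2\phi_\varepsilon)\big]\le\mathbb E[u\,g^\top\nabla\phi_\varepsilon].$$
The gradients are uniformly bounded and converge almost everywhere, and $g^\top\nabla\phi=\phi$ by homogeneity. This proves the first inequality. Taking $u=\phi$ gives $J(\phi)\ge0$.

The Gaussian Poincaré inequality $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$ gives $J(\phi)\le(\mathbb E\phi)^2$. Since $\phi$ is even, its Hermite expansion has no linear term, so
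$$\operatorname{Var}\phi\le\tfrac12\mathbb E\|\nabla\phi\|^2\le\tfrac12\mathbb E\phi^2.$$
This proves the last inequality. □

**Lemma A.3 (Thin wedges).** *If $\|V\|_F=1$ and $\|U\|_F\le\gamma$, then*
$$\mathbb E\big[\|Vg\|^2\,\mathbf 1\{\|Vg\|<\|Ug\|\}\big]\le2\sqrt{2\pi}\,\gamma^3.$$

**Proof.** Put $X=\|Vg\|$ and $Y=\|Ug\|$. Then
$$X^2\mathbf 1\{X<Y\}\le\frac{Y^4+\gamma^2Y^2}{X^2+\gamma^2}=\frac12\int_0^\infty(Y^4+\gamma^2Y^2)\,e^{-\tau(X^2+\gamma^2)/2}\,d\tau.$$
Weighting the Gaussian measure by $e^{-\tau X^2/2}$ gives a measure of total mass
$$\det(I+\tau V^\top V)^{-1/2}\le\tau^{-1/2}.$$
After normalization, it is centered Gaussian with covariance $(I+\tau V^\top V)^{-1}\preceq I$. Under this law, $Y^4+\gamma^2Y^2$ has mean at most $4\gamma^4$, by (1.1). The required expectation is therefore at most
$$2\gamma^4\int_0^\infty\tau^{-1/2}e^{-\tau\gamma^2/2}\,d\tau=2\sqrt{2\pi}\,\gamma^3.\qquad\square$$

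The last lemma is an iteration of Krivine's theorem [11, Theorem 1.f.14]. We include a proof in the form needed here.

**Lemma A.4 (Iterated Grothendieck inequality).** *Let $k\ge0$. Suppose that*
$$\|T_k\Delta^kT_{k-1}\cdots\Delta^1T_0w\|\le a$$
*whenever $\|w_i\|\le1$ and the $\Delta^j$ are block-diagonal contractions with prescribed block sizes. Let matrices $\mathbf p^0,\dots,\mathbf p^k$ satisfy $\|\mathbf p^0_i\|_F\le1$ and $\|\mathbf p^j_i\|_F\le\|(T_{j-1}\mathbf p^{j-1})_i\|_F$ for $j\ge1$. Then $\|T_k\mathbf p^k\|_F\le K_G^{k+1}a$.*

**Proof.** Let $\mathcal K_0=\{w:\|w_i\|\le1\}$. Let $\mathcal K_j$ be the convex hull of the vectors $\Delta^jT_{j-1}v$ with $v\in\mathcal K_{j-1}$. These sets are compact and invariant under changes of sign of the coordinates.

Let $r(\mathbf p)$ denote the vector of Euclidean norms of the rows of $\mathbf p$. Grothendieck's inequality states that
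$$\langle\mathbf y,T\mathbf p\rangle\le K_G\max y^\top Tv,$$
where $y$ and $v$ range over the sign changes of $r(\mathbf y)$ and $r(\mathbf p)$.

We show by induction that $r(\mathbf p^j)\in K_G^j\mathcal K_j$. This is clear for $j=0$. Assume it for $j$, and take any partition of the rows of $T_j$ and any weights $\alpha_i\ge0$. Maximizing Grothendieck's inequality over $\|\mathbf y_i\|_F\le\alpha_i$ gives
$$\sum_i\alpha_i\|(T_j\mathbf p^j)_i\|_F\le K_G^{j+1}\max_{v\in\mathcal K_j}\sum_i\alpha_i\|(T_jv)_i\|. \tag{A.1}$$
If $j<k$, take $\alpha_i=\|c_i\|$ for an arbitrary vector $c$. The left side of (A.1) is then at least $c^\top r(\mathbf p^{j+1})$. The maximum on the right is the support function of $\mathcal K_{j+1}$ at $c$. This proves the induction step.

For $j=k$, apply (A.1) with a single block of weight one. □

## References

[1] A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.*, 12(3):811–833, 2002.

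[2] A. Ben-Tal, A. Nemirovski, and C. Roos. Extended matrix cube theorems with applications to μ-theory in control. *Math. Oper. Res.*, 28(3):497–523, 2003.

[3] V.D. Blondel, Yu. Nesterov, and J. Theys. On the accuracy of the ellipsoid norm approximation of the joint spectral radius. *Linear Algebra Appl.*, 394:91–107, 2005.

[4] M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. *Electronic Colloquium on Computational Complexity*, TR21-083, 2021.

[5] G. Calafiore and L. El Ghaoui. Ellipsoidal bounds for uncertain linear equations and dynamical systems. *Automatica*, 40(5):773–787, 2004. Numbering follows the manuscript of July 24, 2003.

[6] V.H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[7] L. El Ghaoui and G. Calafiore. Robust filtering for discrete-time systems with bounded noise and parametric uncertainty. *IEEE Trans. Aut. Control*, 46(7):1084–1089, 2001.

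[8] A. Juditsky, G. Kotsalis, and A. Nemirovski. Tight computationally efficient approximation of matrix norms with applications. *Open J. Math. Optim.*, 3, article 7, 2022.

[9] M. Kishida and R.D. Braatz. Ellipsoidal bounds on state trajectories for discrete-time systems with linear fractional uncertainties. *Optim. Eng.*, 16(4):695–711, 2015.

[10] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.*, 31:16–30, 1979.

[11] J. Lindenstrauss and L. Tzafriri. *Classical Banach Spaces II: Function Spaces*. Springer, 1979.

[12] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9:141–160, 1998.

[13] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *Amer. Math. Monthly*, 116(9):763–787, 2009.

[14] S.M. Rump. Ill-conditioned matrices are componentwise near to singularity. *SIAM Review*, 41(1):102–112, 1999.

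[15] S.M. Rump. Conservatism of the circle criterion: solution of a problem posed by A. Megretski. *IEEE Trans. Aut. Control*, 46(10):1605–1608, 2001.

[16] S. Treil. The gap between complex structured singular value μ and its upper bound is infinite. Preprint.

[17] L. Vandenberghe and S. Boyd. Semidefinite programming. *SIAM Review*, 38(1):49–95, 1996.
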